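\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\T{{\mathrm T}}
\def\epsilon{\varepsilon}
\def\tO{\tilde O}
\DeclareMathOperator{\lead}{top}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Recurrence Relations in Any Dimension\\
and Transforms with Arithmetic Exponent below $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give fast algorithms for the transforms defined by linear recurrence
relations whose index ranges over a mesh or a more general graph, that is, for
applying the eigenvector matrices of sparse matrices and pencils. The graph has
$n$ vertices, and we assume that each of its subgraphs with $N$ vertices has
$O(N)$ edges and a balanced separator of size $O(N^{1-1/d})$, for a fixed
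$d \ge 2$. The coefficients are arbitrary, provided that the eigenvalues
concerned are simple or that the problem is symmetric-definite (in which case
we choose the basis within each eigenspace). The transform can then be applied
to any prescribed precision with $O(n^{3/2-1/(2d^3)})$ operations. The count is
$O(n^{1.405})$ for planar graphs and $O(n^{1.472})$ for well-shaped meshes in
three dimensions, and it depends on neither the precision nor the gaps between
the eigenvalues. These exponents use the bounds of 2026 for rectangular matrix
multiplication; classical bounds already give an exponent below $3/2$ for every
$d$. All counts refer to exact arithmetic with precomputed constants. We do not
count the precomputation, and we do not claim numerical stability.
\end{abstract}

\section{Introduction}

The Fast Fourier Transform changes to the eigenvector basis of a difference
operator with constant coefficients at nearly linear cost. In one dimension the
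coefficients need not be constant. Tygert~\cite{tygert} showed that if the
functions $f_1$,~$f_2$, \dots,~$f_n$ satisfy a symmetric three-term recurrence
relation, then the sums
\begin{equation}
\label{transform}
\hat v_j = \sum_{p=1}^n v_p \, f_p(\lambda_j)
\end{equation}
can be evaluated at $n$ suitable points $\lambda_j$ to precision $\epsilon$
with $O(n \, (\ln n) \, (\ln(1/\epsilon))^3)$ operations. The values
$f_p(\lambda_j)$ form the eigenvectors of a tridiagonal
matrix~\cite{golub-welsch}, and divide-and-conquer methods apply such
eigenvectors rapidly~\cite{gu-eisenstat}.

We consider the same problem when the index $p$ ranges over the vertices of a
graph, such as a grid or a finite-element mesh. The recurrence relation is
\begin{equation}
\label{recurrence}
\sum_{q=1}^n P_{p,q}(\lambda) \, f_q(\lambda) = 0
\end{equation}
for $p = 1$,~$2$, \dots,~$n$, where $P_{p,q}$ is a polynomial of bounded degree
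that vanishes unless $p$ and $q$ are equal or adjacent, and the points
$\lambda_j$ are zeros of $\det P$. When $P(\lambda) = \lambda I - A$ for a
graph Laplacian $A$, (\ref{transform}) is the graph Fourier transform. When
$P(\lambda) = \lambda B - A$ for a mass matrix $B$ and a stiffness matrix $A$,
it yields the expansion in discrete eigenfunctions of an elliptic operator.

On a grid in $d$ dimensions, divide-and-conquer methods cost about $n^{2-1/d}$
operations per vector, which approaches the cost of direct summation as $d$
grows. We prove that in exact arithmetic the exponent stays below $3/2$ in
every dimension. Apart from sparsity, the only property of the graph that we
use is that its subgraphs with $N$ vertices have separators of size
$O(N^{1-1/d})$. The coefficients need no smoothness. The points $\lambda_j$
must be simple zeros (Theorem~\ref{main}), unless the problem is
symmetric-definite (Corollary~\ref{selfadjoint}). The exponents are as follows.
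\begin{center}
\begin{tabular}{lcc}
graphs & divide-and-conquer on grids & Corollary~\ref{exponents} \\ \hline
planar, or excluding a fixed minor & $1.5$ & $1.405$ \\
well-shaped meshes in $\mathbb R^3$ & $1.667$ & $1.472$ \\
separators of size $O(N^{1-1/d})$ & $2-1/d$ & $3/2-1/(2d^3)$
\end{tabular}
\end{center}
An exponent $\alpha$ in the last column means that, for every $\epsilon > 0$,
some sequence of at most $C \, n^\alpha$ additions and multiplications by
precomputed constants evaluates~(\ref{transform}) with error at most
$\epsilon \, \|v\|$, where $C$ depends on neither $\epsilon$ nor the
coefficients. The precomputed constants do depend on both, and they may grow
without bound as $\epsilon \to 0$. Thus, unlike the results of~\cite{tygert},
ours concern arithmetic complexity and not floating-point computation.

Two observations underlie the algorithms.
\begin{enumerate}
\item After an arbitrarily small perturbation, (\ref{recurrence}) can be solved
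one unknown at a time from $w = O(n^{1-1/d})$ starting values. The equations
left over define a $w \times w$ matrix polynomial $Q$ of degree
$K = O(n^{1/d})$. To multiply $Q$ by a vector of polynomials we run the
recurrence. Each small region of the graph then acts in the same way on many
segments of those polynomials, so fast matrix multiplication applies, although
there is only one input vector.
\item Fast multiplication by $Q$ suffices for a fast eigenvector transform.
A Krylov method would require division by $Q$. However, adding a tiny multiple
of $z^{2K} I$ to $Q$ barely moves the eigenvectors that we want, and it turns
$K$ steps of division into a single multiplication.
\end{enumerate}
The first observation builds on marching methods for elliptic
equations~\cite{bank-rose} and on Frederickson's divisions of
graphs~\cite{frederickson}. The second builds on the sparse block Krylov
projections of Eberly, Giesbrecht, Giorgi, Storjohann, and
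Villard~\cite{eberly}, and on the familiar fact that reduction is cheap modulo
a polynomial with a long gap below its leading term. Kelner's recent
acceleration of $p$-adic lifting~\cite{kelner} is similar in spirit. Algorithms
that become exact in a limit go back to~\cite{bini}. To our knowledge, the
second observation (Theorem~\ref{delay}) and its combination with the first are
new.

For exact transforms in one dimension, see~\cite{dhr}, and for recurrences
with more terms, see~\cite{desa}. The eigenvectors of a symmetric matrix whose
off-diagonal blocks have rank at most $w$ can be applied with about $nw$
operations~\cite{vogel}; this gives the middle column of the table. Beckman,
Potter, and O'Neil~\cite{bpo} compress the eigenfunctions of general surfaces
with butterfly factorizations, at a cost of order $n^{3/2}$ per vector in the
case that they analyze, the flat torus. For general graphs, \cite{lemagoarou}
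fits products of plane rotations to the eigenvector matrix. We know of no
earlier published exponent below $3/2$ for arbitrary coefficients in any
dimension $d \ge 2$.

Section~\ref{prelims} collects what we need about linear algorithms, matrix
polynomials, and separators. Subsection~\ref{sub_delay} proves the second
observation, Subsection~\ref{sub_march} constructs the recurrence,
Subsection~\ref{sub_main} proves the main theorem, and
Subsection~\ref{sub_selfadjoint} treats symmetric problems with multiple
eigenvalues.

\section{Preliminaries}
\label{prelims}

The facts in this section are known, or are minor variants of known facts. We
prove those that we need in a particular form. Scalars are complex unless
stated otherwise, and $\tO$ hides powers of the logarithms of the dimensions
and degrees involved.

\subsection{Linear algorithms}
\label{sub_cost}

This subsection fixes the model of computation and recalls the cost of matrix
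multiplication.

A {\it linear algorithm} is a sequence of instructions, each of which forms
$a x + b y$ from two inputs or earlier results $x$ and $y$ and two constants
$a$ and $b$. The {\it cost} of a matrix $X$ is the least number of instructions
in a linear algorithm that computes $X v$ from $v$. The {\it border cost} of
$X$ is the least $s$ such that $X$ is a limit of matrices of cost at most $s$.
Thus a matrix of border cost $s$ can be applied to any prescribed precision
with at most $3s$ arithmetic operations.

We use the following facts without further comment. A limit of matrices of
border cost at most $s$ has border cost at most $s$. The border cost of a
product is at most the sum of the border costs of the factors. If an
$r \times n$ matrix has cost $s$, then its transpose has cost $O(s+r+n)$
(Chapter~13 of~\cite{bcs}), and the same follows for border cost. For
polynomials of degree at most $h$, multiplication by a fixed polynomial and
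evaluation at $h$ fixed points have cost $\tO(h)$ (Chapters~8 and~10
of~\cite{gathen}).

\begin{remark}
The matrices of border cost at most $s$ lie in finitely many algebraic
varieties of dimension at most $2s$. Hence almost every real orthogonal
$n \times n$ matrix has border cost at least $n(n-1)/4$.
\end{remark}

For $k > 0$, we define $\omega(k)$ to be the infimum of the exponents $e$ for
which bilinear algorithms multiply a $b \times b$ matrix by a
$b \times \lceil b^k \rceil$ matrix with $O(b^e)$ operations. Then
$\max(2, k+1) \le \omega(k) \le k+2$, and $\omega = \omega(1)$ is the usual
exponent. The following theorem lists the known bounds that we use.

\begin{theorem}
\label{matmul}
We have $\omega < 2.372$, and $\omega(k) - k - 1 \to 0$ as $k \to \infty$.
Moreover, for every $k > 1/2$,
\begin{equation}
\label{rectangular}
\omega(k) \le k + 1 + \frac{1}{4k}.
\end{equation}
\end{theorem}

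\begin{proof}
The first two assertions are from~\cite{alman} and~\cite{lotti-romani}.
The bound~(\ref{rectangular}) extends the bound $\omega \le 9/4$
of~\cite{openai}; see~\cite{uznanski}, and Theorem~1.2 of~\cite{amanov} with
the exponents $1$,~$1$,~$k$.
\end{proof}

The following lemma multiplies a matrix of polynomials by a vector of
polynomials of much higher degree.

\begin{lemma}
\label{batch}
Suppose that $k > 0$ and $\delta > 0$ are fixed, $b \ge 1$, $\ell \ge 1$, and
$R$ is a square matrix polynomial of order $O(b)$ and degree $O(\ell)$.

Then, multiplication of a vector of polynomials of degree $O(\ell \, b^k)$ by
$R$ has cost $\tO(\ell \, b^{\omega(k)+\delta})$.
\end{lemma}

\begin{proof}
Cut the vector into $O(b^k)$ segments of $\lceil \ell \rceil$ consecutive
coefficients, and make these the columns of a matrix polynomial. Evaluate it at
$O(\ell)$ roots of unity, multiply by the precomputed values of $R$,
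interpolate, and add the shifted columns. A bilinear algorithm with one factor
fixed is a linear algorithm, so each of the $O(\ell)$ matrix products has cost
$O(b^{\omega(k)+\delta})$. The other steps cost $\tO(\ell \, b^{k+1})$.
\end{proof}

\subsection{Matrix polynomials}
\label{sub_poly}

This subsection extends the transform~(\ref{transform}) to vectors of
polynomials and records how it behaves under perturbation and elimination.

Suppose that $P$ is a square matrix polynomial in $z$, and that
$\lambda_1$, \dots,~$\lambda_r$ are distinct simple zeros of $\det P$. The
derivative of $\det P$ is the trace of the adjugate of $P$ times $dP/dz$, so
the adjugate is nonzero at $\lambda_j$. Therefore the row vectors $\xi$ with
$\xi \, P(\lambda_j) = 0$ form a line. For any nonzero $\xi_j$ on these lines,
we call
\begin{equation}
\label{analysis}
x \mapsto \bigl( \xi_1 \, x(\lambda_1), \dots, \xi_r \, x(\lambda_r) \bigr)
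\end{equation}
an {\it analysis map} of $P$. Here $x$ is a column vector of polynomials with a
specified bound on the degree, given by its coefficients.

The following lemma shows that it suffices to bound border costs for small
perturbations of $P$.

\begin{lemma}
\label{continuity}
Suppose that $P$ and $J$ are square matrix polynomials of the same order.

Then, every analysis map of $P$ is the limit as $\tau \to 0$ of analysis maps
of $P + \tau J$.
\end{lemma}

\begin{proof}
By the implicit function theorem, $\det(P + \tau J)$ has simple zeros
$\lambda_j(\tau)$ that tend to $\lambda_j$. The vector $\xi_j$ is a multiple of
some row of the adjugate of $P(\lambda_j)$. Take the same multiple of the same
row of the adjugate of $P + \tau J$ at $\lambda_j(\tau)$.
\end{proof}

The following lemma passes from a matrix polynomial to a Schur complement.

\begin{lemma}
\label{elimination}
Suppose that, after permutations of its rows and of its columns,
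\begin{equation}
P = \begin{pmatrix} P_{11} & T \\ P_{21} & P_{22} \end{pmatrix},
\end{equation}
where $T$ is square and $\det T$ is a nonzero constant. Define
\begin{equation}
\label{schur}
Q = P_{21} - P_{22} \, T^{-1} P_{11}, \qquad
\Phi = \begin{pmatrix} -P_{22} \, T^{-1} & I \end{pmatrix}.
\end{equation}

Then, $Q$ and $\Phi$ are matrix polynomials, and every analysis map of $P$ is
multiplication by $\Phi$ followed by an analysis map of $Q$.
\end{lemma}

\begin{proof}
The inverse of $T$ is a polynomial, and $\det P = \pm \det T \, \det Q$, so
$\det P$ and $\det Q$ have the same simple zeros. Also,
$\Phi P = (Q \;\; 0)$. If $\eta \ne 0$ and $\eta \, Q(\lambda_j) = 0$, then
$\eta \, \Phi(\lambda_j)$ is nonzero and annihilates $P(\lambda_j)$, so it
equals $\xi_j$ after $\eta$ is rescaled.
\end{proof}

The following lemma recovers spectral coefficients from a few Krylov sequences.
Its proof uses the matrix fraction descriptions of linear systems theory
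(see Chapter~6 of~\cite{kailath}).

\begin{lemma}
\label{moments}
Suppose that $Z$ is a square matrix, $e_1$, \dots,~$e_s$ are row vectors, and
$h_1$, \dots,~$h_s$ are positive integers no greater than $h$, such that
\begin{equation}
\label{krylov}
e_i \, Z^\nu \qquad (1 \le i \le s, \;\; 0 \le \nu < h_i)
\end{equation}
form a basis of the space of row vectors. Suppose also that
$\lambda_1$, \dots,~$\lambda_r$ are distinct eigenvalues of $Z$ whose left
eigenspaces are lines, spanned by $y_1$, \dots,~$y_r$.

Then, a linear algorithm with $\tO(s^2 h)$ instructions computes
$y_1 x$, \dots,~$y_r x$ from the products of the vectors~(\ref{krylov}) with
$x$, for every column vector $x$.
\end{lemma}

\begin{proof}
Expanding $e_i Z^{h_i}$ in the basis gives an $s \times s$ matrix polynomial
$G$ such that $\sum_l e_l \, G_{i,l}(Z) = 0$ for every $i$, where
$G_{i,l}(z) - \delta_{i,l} \, z^{h_l}$ has degree less than $h_l$. Let $E$ have
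the rows $e_i$, and let $L(z)$ be the matrix polynomial with the rows
\begin{equation}
\label{numerator}
L_i(z) = \sum_{l=1}^s e_l \, \bigl( G_{i,l}(z) \, I - G_{i,l}(Z) \bigr)
         \, (zI - Z)^{-1}.
\end{equation}
Then
\begin{equation}
\label{fraction}
L(z) \, (zI - Z) = G(z) \, E.
\end{equation}

If $x_j$ is a right eigenvector for $\lambda_j$, then $E x_j \ne 0$, since
otherwise all of the vectors~(\ref{krylov}) would annihilate $x_j$.
By~(\ref{fraction}), $G(\lambda_j) \, E x_j = 0$. Hence $G(\lambda_j)$ is
singular, and $\gamma_j \, G(\lambda_j) = 0$ for some row vector
$\gamma_j \ne 0$. By~(\ref{fraction}) again, $\gamma_j \, L(\lambda_j)$ lies in
the left eigenspace for $\lambda_j$. It is nonzero, because
by~(\ref{numerator}) its coordinate along $e_l Z^{h_l-1}$ is entry $l$ of
$\gamma_j$. We rescale $\gamma_j$ so that $\gamma_j \, L(\lambda_j) = y_j$.

By~(\ref{numerator}), $L_i(z) \, x$ is the polynomial part of
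\begin{equation}
\sum_{l=1}^s G_{i,l}(z) \sum_{\nu=0}^{h_l-1} (e_l Z^\nu x) \, z^{-\nu-1}.
\end{equation}
We obtain these $s$ polynomials, of degree less than $h$, from $s^2$
multiplications by fixed polynomials. Since $r \le sh$, evaluating them at all
$\lambda_j$ and multiplying by the vectors $\gamma_j$ also costs $\tO(s^2 h)$.
\end{proof}

\subsection{Separators}
\label{sub_sep}

This subsection defines the graphs that we treat and divides them into small
regions. We fix real numbers $c \ge 2$ and $d \ge 2$, on which implied
constants may depend, and we write
\begin{equation}
\sigma = 1 - 1/d.
\end{equation}

A {\it separation} of a graph is a partition of its vertices into sets
$X$,~$S$,~$Y$ with no edge between $X$ and $Y$. We call a graph
{\it $(c,d)$-separable} if each of its subgraphs, with $N$ vertices say, has at
most $cN$ edges and a separation with $|S| \le c N^\sigma$ and
$|X|, |Y| \le (1-1/c) N$.

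An {\it overlap graph} in $\mathbb R^d$ has for vertices a set of balls with
disjoint interiors. Two balls are adjacent if each, when dilated about its
center by a fixed factor, meets the other. Following~\cite{mttv}, we take
{\it well-shaped mesh} to mean a subgraph of an overlap graph. This allows
graded meshes, and it includes every subset of a grid with a stencil of bounded
radius. The following theorem gives the standard examples of separable graphs.

\begin{theorem}
\label{examples}
Planar graphs, and graphs that exclude any fixed minor, are $(c,2)$-separable.
Well-shaped meshes in $\mathbb R^d$ are $(c,d)$-separable. The constant $c$
depends only on the minor, or on $d$ and the dilation factor.
\end{theorem}

\begin{proof}
The separator theorems are in~\cite{lipton-tarjan}, \cite{ast},
and~\cite{mttv}. These classes are closed under taking subgraphs, and their
linear bounds on the number of edges are classical.
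\end{proof}

Given a sequence of sets $V_1$, \dots,~$V_\rho$, we call an element
{\it active at $\beta$} if it belongs to some $V_{\beta'}$ with
$\beta' \le \beta$ and to some $V_{\beta''}$ with $\beta'' \ge \beta$. The
{\it width} of the sequence is the greatest number of elements active at any
one $\beta$. The sequence {\it covers} a graph if every vertex, and every pair
of adjacent vertices, lies in one of the sets. The following lemma is the usual
bound on pathwidth.

\begin{lemma}
\label{pathwidth}
Suppose that a $(c,d)$-separable graph has $N \ge 1$ vertices.

Then, it is covered by a sequence of width at most $c_1 N^\sigma$, where $c_1$
depends only on $c$ and $d$. Moreover, for any positive weights on its
vertices, it has a separation with $|S| \le c_1 N^\sigma$ in which each of $X$
and $Y$ has at most half of the total weight.
\end{lemma}

\begin{proof}
Take a separation as in the definition, concatenate sequences constructed
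recursively for $X$ and $Y$, and add $S$ to every set (the empty graph receives
one empty set). The width is at most
$c \sum_{i \ge 0} ((1-1/c)^i N)^\sigma$. Each vertex lies in consecutive sets.
For the second assertion, take the first $\beta$ for which
$V_1 \cup \dots \cup V_\beta$ has at least half of the weight. Let
$S = V_\beta$, let $X$ be the rest of that union, and let $Y$ be the complement
of the union.
\end{proof}

The following lemma is Frederickson's division~\cite{frederickson}, together
with an ordering of the regions.

\begin{lemma}
\label{division}
Suppose that a $(c,d)$-separable graph has $n$ vertices, $1 \le m \le n$, and
$b = m^\sigma$.

Then, there are regions $R_1$, \dots,~$R_\rho$ that cover the graph, and a set
$\Gamma$ containing every vertex that lies in more than one region, such that
\begin{equation}
\rho = O(n/m), \qquad |R_\beta| = O(m), \qquad |R_\beta \cap \Gamma| = O(b),
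\end{equation}
and the sequence $R_1 \cap \Gamma$, \dots,~$R_\rho \cap \Gamma$ has width
$O(n^\sigma)$.
\end{lemma}

\begin{proof}
We build a binary tree of vertex sets, in which some vertices are marked. An
unmarked vertex weighs $1/m$, and a marked vertex weighs $1/m + 1/b \le 2/b$.
The root consists of all vertices, unmarked, and weighs $n/m$. Fix $c_2$ so
that $2 c_1 \psi^\sigma \le \psi/4$ for $\psi > c_2$. We split each node of
weight $\psi > c_2$ by the weighted separation of Lemma~\ref{pathwidth}, into
the children $X \cup S$ and $Y \cup S$. They inherit their marks, and $S$ is
marked in both. The node has at most $m \psi$ vertices, so
\begin{equation}
\label{sepsize}
|S| \le c_1 \, b \, \psi^\sigma.
\end{equation}
Hence the weights $\psi_1$ and $\psi_2$ of the children satisfy
\begin{equation}
\psi_1, \psi_2 \le 3\psi/4, \qquad
\psi \le \psi_1 + \psi_2 \le \psi \, (1 + 4 c_1 \psi^{\sigma-1}),
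\end{equation}
and consequently $\psi_1, \psi_2 \ge \psi/4$.

The regions are the leaves, from left to right, and $\Gamma$ is the union of
the sets $S$. The weights decrease geometrically along any path from the root,
so the product of the factors $1 + 4 c_1 \psi^{\sigma-1}$ along the path is
bounded. Thus the leaves weigh $O(n/m)$ in total. Each weighs at least $c_2/4$
unless it is the root, so $\rho = O(n/m)$.

A vertex that is unmarked in a leaf belongs only to that leaf and its
ancestors, and so is not in $\Gamma$. As a leaf weighs at most $c_2$, the
bounds on $|R_\beta|$ and $|R_\beta \cap \Gamma|$ follow. A vertex in two
leaves lies in the set $S$ of their lowest common ancestor. It follows that
every vertex of $\Gamma$ active at $\beta$ lies in the set $S$ of an ancestor
of $R_\beta$. By~(\ref{sepsize}), these sets contain
$O(b \, (n/m)^\sigma) = O(n^\sigma)$ vertices in all.
\end{proof}

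\section{Fast algorithms}
\label{fast}

This section constructs the transforms. The first two subsections are
independent of each other, and the third combines them.

\subsection{Analysis by means of multiplications}
\label{sub_delay}

A $w \times w$ matrix polynomial of degree $K$ has about $w^2 K$ coefficients.
The following theorem bounds the border cost of its analysis maps by
essentially the geometric mean of that number and the cost of one
multiplication.

\begin{theorem}
\label{delay}
Suppose that $K$ is a positive integer, $Q$ is a $w \times w$ matrix polynomial
of degree at most $K$, and multiplication of vectors of degree less than $K$ by
$Q$ has cost at most $M$, where $M \ge wK$.

Then, every analysis map of $Q$ on vectors of degree less than $2K$ has border
cost
\begin{equation}
\label{geometric}
\tO\bigl( M + w \sqrt{K M} \bigr).
\end{equation}
\end{theorem}

\begin{proof}
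Let $\Delta = \diag(1, 2, \dots, w)$ and $H = \Delta - Q/\tau$. By
Lemma~\ref{continuity}, it suffices to prove the bound, uniformly for all
sufficiently small $\tau \ne 0$, for the analysis maps of
\begin{equation}
Q_\tau = Q + \tau \, (z^{2K} I - \Delta) = \tau \, (z^{2K} I - H).
\end{equation}

{\it The companion operator.}
For a vector $x$ of degree less than $2K$, let $\lead(x) \in \mathbb C^w$ be
its coefficient of $z^{2K-1}$, and define
\begin{equation}
\label{companion}
Z x = z \, x - (z^{2K} I - H) \, \lead(x).
\end{equation}
Thus $Z^\nu x$ is the unique vector of degree less than $2K$ that differs from
$z^\nu x$ by $Q_\tau$ times a vector of polynomials. If
$\xi \, Q_\tau(\lambda) = 0$ and $\xi \ne 0$, then the functional
$x \mapsto \xi \, x(\lambda)$ is a left eigenvector of $Z$ for $\lambda$.
Conversely, a left eigenvector $y$ for $\lambda$ satisfies
$y(z^\nu a) = \lambda^\nu \, y(a)$ for constant vectors $a$ and $\nu < 2K$, so
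it has the form $x \mapsto \xi \, x(\lambda)$, and~(\ref{companion}) then gives
$\xi \, Q_\tau(\lambda) = 0$. Hence the components of an analysis map of
$Q_\tau$ are left eigenvectors of $Z$ whose eigenspaces are lines.

{\it Taking $K$ steps at once.}
For $0 \le \nu \le K$, let $q_\nu$ be the polynomial part of $z^{\nu-2K} x$,
which has degree less than $\nu$. Then
\begin{equation}
\label{steps}
Z^\nu x = (z^\nu x - z^{2K} q_\nu) + H q_\nu,
\end{equation}
because both terms on the right have degree less than $2K$. If $\nu < K$, then
$H q_\nu$ has degree less than $2K-1$, so $\lead(Z^\nu x)$ is simply the
coefficient of $z^{2K-1-\nu}$ in $x$. Writing $x = x' + z^K x''$ with $x'$ and
$x''$ of degree less than $K$, we also obtain from~(\ref{steps}) that
\begin{equation}
\label{giant}
Z^K x = z^K x' + H x'',
\end{equation}
which has cost $O(M)$. Therefore, for any positive integer $t$, the vectors
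$\lead(Z^\nu x)$ with $0 \le \nu < 2Kt$ can all be read off from
$x$,~$Z^K x$, \dots,~$Z^{(2t-1)K} x$, at a total cost of $O(tM)$.

{\it A Krylov basis.}
Suppose that $t \le w$, and partition $\{1, \dots, w\}$ into
$s = \lceil w/t \rceil$ nonempty sets $W_i$ of at most $t$ elements. Put
\begin{equation}
e_i \, x = \sum_{p \in W_i} \lead(x)_p, \qquad h_i = 2K \, |W_i|.
\end{equation}
We claim that the $2Kw$ functionals $e_i Z^\nu$ with $\nu < h_i$ form a basis
for all but finitely many $\tau$. Their determinant is a polynomial in
$1/\tau$, so it suffices to check the claim when $1/\tau$ is replaced with $0$,
that is, when $H = \Delta$. In that case
\begin{equation}
\label{generating}
\sum_{\nu \ge 0} (e_i Z^\nu x) \, z^{-\nu-1}
= \sum_{p \in W_i} \frac{x_p(z)}{z^{2K} - p}.
\end{equation}
The right side has a common denominator of degree $h_i$. If the first $h_i$
terms on the left vanish, then the corresponding numerator is a polynomial that
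tends to $0$ at infinity, so~(\ref{generating}) is zero. The denominators
$z^{2K} - p$ are pairwise coprime, so $x_p = 0$ for all $p \in W_i$. Thus the
functionals annihilate only $x = 0$, which proves the claim.

The numbers $e_i Z^\nu x$ follow from the vectors $\lead(Z^\nu x)$ by
$O(Ktw) = O(tM)$ additions. Lemma~\ref{moments} with $h = 2Kt$ now evaluates
the analysis map of $Q_\tau$ exactly, at a total cost of
\begin{equation}
O(tM) + \tO(w^2 K / t).
\end{equation}
The choice $t = \lceil w \sqrt{K/M} \, \rceil$, which is at most $w$,
gives~(\ref{geometric}).
\end{proof}

\begin{remark}
For a sparse pencil, taking $K = 1$, $w = n$, and $M = O(n)$ gives the exponent
$3/2$. More generally, if $wK = O(n)$, then the second term
in~(\ref{geometric}) is $O\bigl(n^{3/2} \sqrt{M/(nK)}\bigr)$. Running a sparse
recurrence on polynomials of degree $K$ in the obvious way costs about $nK$.
Our aim is therefore to run it faster than that.
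\end{remark}

\subsection{Conversion to an explicit recurrence}
\label{sub_march}

In a three-term recurrence, each equation determines the next unknown. The
following lemma gives any system of small width this property, by inserting
into each equation a tiny multiple of an unknown that has not yet appeared.

\begin{lemma}
\label{march}
Suppose that $V_1$, \dots,~$V_\rho$ is a sequence of width at most $u$ whose
union has $N$ elements, where $u$ is a positive integer, and that
$P = P_1 + \dots + P_\rho$, where $P_\beta$ is a matrix polynomial of degree at
most $\ell$ that vanishes outside $V_\beta \times V_\beta$. Let
$w = \min(2u, N)$.

Then, there is a constant matrix $J$ such that, for every $\tau \ne 0$,
Lemma~\ref{elimination} applies to $P + \tau J$ with a block $T$ of order
$N - w$, and the following hold.
\begin{enumerate}
\item The rows and columns of $T$ contain all nonzero entries of $J$. None of
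these rows and columns is indexed by an element of $V_1 \cap V_\rho$.
\item The matrices $Q$ and $\Phi$ have degree at most $\ell \lceil N/u \rceil$.
\item A vector of degree at most $h$ can be multiplied by $Q$ or by $\Phi$ with
one multiplication by each $P_\beta$ and $O(\sum_\beta |V_\beta|)$ additions
and scalings of polynomials. Alternatively, one multiplication and addition for
each nonzero entry of $P$, and $O(N)$ further additions and scalings, suffice.
All polynomials involved have degree at most $h + \ell \lceil N/u \rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $w = N$, take $J = 0$, $Q = P$, and $\Phi = I$. Suppose that $w = 2u < N$.
Number the columns in the order of the first set that contains them, and the
rows in the order of the last set that contains them. Let $a_\beta$ count the
elements whose first set has index at most $\beta$, and $g_\beta$ those whose
last set has index at most $\beta$. Then $a_\beta - g_{\beta-1}$ elements are
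active at $\beta$. So if row $i$ and column $j$ belong to $V_\beta$, then
\begin{equation}
\label{band}
j \le a_\beta \le g_{\beta-1} + u < i + u.
\end{equation}
Let $J$ have ones at the positions $(i, i+w)$ for $i \le N-w$, and zeros
elsewhere. By~(\ref{band}), the first $N-w$ rows and last $N-w$ columns of
$P + \tau J$ form a triangular matrix $T$ whose diagonal entries equal $\tau$.
The elements of $V_1$ are among the first $u$ columns, and those of $V_\rho$
are among the last $u$ rows. This proves the first item.

Given a vector $f$ and starting values $x_1$, \dots,~$x_w$, the first $N-w$
equations of $(P + \tau J) \, x = f$ read
\begin{equation}
\label{explicit}
x_{i+w} = \frac{1}{\tau} \Bigl( f_i - \sum_{j < i+u} P_{i,j} \, x_j \Bigr).
\end{equation}
When they hold, (\ref{schur}) shows that the last $w$ entries of $f - Px$ are
\begin{equation}
\label{residual}
\Phi f - Q \, (x_1, \dots, x_w)^\T.
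\end{equation}
So running~(\ref{explicit}) with $f = 0$ multiplies by $-Q$, and running it
with zero starting values multiplies by $\Phi$. Each unknown depends only on
unknowns at least $u$ places earlier. If the data have degree at most $h$, it
follows by induction that $x_j$ has degree at most
$h + \ell \, (\lceil j/u \rceil - 1)$. This gives all of the bounds on degrees.

Running~(\ref{explicit}) entry by entry gives the alternative in the third
item. For the first version, take $\beta = 1$,~$2$, \dots,~$\rho$ in turn, add
$P_\beta \, x$ to a running sum, and apply~(\ref{explicit}) to those rows
$i \le N-w$ whose last set is $V_\beta$. Their sums are complete at that point.
Before step $\beta$ we know $x_j$ for all $j \le \min(g_{\beta-1} + w, N)$, and
by~(\ref{band}) these include all entries that $P_\beta \, x$ requires.
\end{proof}

\subsection{Analysis and synthesis on separable graphs}
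\label{sub_main}

We say that a matrix is {\it supported} on a graph if its rows and columns are
indexed by the vertices and its entries vanish at all pairs of distinct
nonadjacent vertices. The following theorem is our main result. In its
notation, the transform~(\ref{transform}) is $\hat v = F^\T v$.

\begin{theorem}
\label{main}
Suppose that $c \ge 2$, $d \ge 2$, $k > 0$, and
\begin{equation}
\label{alpha}
\alpha > \frac{3}{2}
- \frac{1 - (d-1) \, (\omega(k) - k - 1)}{2d \, (1 + (d-1) \, k)}.
\end{equation}
Suppose also that $P$ is a matrix polynomial of degree at most $c$, supported
on a $(c,d)$-separable graph with $n$ vertices, that
$\lambda_1$, \dots,~$\lambda_r$ are distinct simple zeros of $\det P$, and that
column $j$ of the $n \times r$ matrix $F$ is a nonzero solution of
$P(\lambda_j) \, f = 0$.

Then, $F$ and $F^\T$ have border cost at most $C \, n^\alpha$, where $C$
depends only on $c$, $d$, $k$, and $\alpha$.
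\end{theorem}

\begin{proof}
The matrix $F^\T$ is an analysis map of $P^\T$ on constant vectors. Since
$r \le cn$, transposition changes the border cost by at most a constant factor
and $O(n)$. So, renaming $P^\T$ as $P$, we need only bound the border cost of
an analysis map of $P$ on constant vectors $v$. Put
\begin{equation}
\label{parameters}
m = n^{1/(1+(d-1)k)}, \qquad b = m^\sigma, \qquad \ell = m/b = m^{1/d}.
\end{equation}
Then $1 \le \ell \le b$ and $\ell \, b^k = n^{1/d}$. Take the regions $R_\beta$
and the set $\Gamma$ from Lemma~\ref{division}, and put
$\Gamma_\beta = R_\beta \cap \Gamma$. By assigning each nonzero entry to one
region, write $P = \sum_\beta P_\beta$ with $P_\beta$ vanishing outside
$R_\beta \times R_\beta$. Each $P_\beta$ has $O(m)$ nonzero entries.

{\it A recurrence within each region.}
By Lemma~\ref{pathwidth}, the subgraph on $R_\beta$ is covered by a sequence of
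width $O(b)$. Add $\Gamma_\beta$ to each of its sets, and apply
Lemma~\ref{march} to $P_\beta$ with $u$ a sufficiently large constant multiple
of $\lceil b \rceil$. We obtain matrices $J_\beta$, $T_\beta$, $Q_\beta$, and
$\Phi_\beta$. The order of $Q_\beta$ is $O(b)$, and $Q_\beta$ and $\Phi_\beta$
have degree $O(\ell)$.

By the first item of Lemma~\ref{march}, the rows and columns of $T_\beta$ lie
outside $\Gamma$, and so belong to no other region. Hence the blocks $T_\beta$
form a block diagonal submatrix of $P + \tau \sum_\beta J_\beta$, to which
Lemma~\ref{elimination} applies. The resulting Schur complement is
\begin{equation}
\label{compressed}
P' = \sum_\beta Q_\beta,
\end{equation}
and the resulting multiplier $\Phi'$ satisfies
$\Phi' v = \sum_\beta \Phi_\beta \, v_\beta$ for any splitting
$v = \sum_\beta v_\beta$ with $v_\beta$ supported on $R_\beta$. (The splitting
is immaterial, as $\Phi_\beta$ is the identity on vectors supported on
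$\Gamma_\beta$.) The vector $\Phi' v$ has degree $O(\ell)$. By the alternative
in the third item of Lemma~\ref{march}, computing it costs
\begin{equation}
\label{firstcost}
O\bigl( (n/m) \, m \, \ell \bigr) = O(n \ell).
\end{equation}
By Lemmas~\ref{continuity} and~\ref{elimination}, it remains to bound,
independently of $\tau$, the border cost of the analysis maps of $P'$ on
vectors of degree $O(\ell)$.

{\it A recurrence across the regions.}
The rows of $Q_\beta$ are those indexed by $\Gamma_\beta$ and some that belong
to $R_\beta$ alone, and the same holds for its columns. Match the private rows
with the private columns in any way. Then $Q_\beta$ is indexed by
$V_\beta \times V_\beta$, where $V_\beta$ consists of $\Gamma_\beta$ and $O(b)$
private indices. The sequence $V_1$, \dots,~$V_\rho$ has width
$O(n^\sigma + b) = O(n^\sigma)$, and
$\sum_\beta |V_\beta| = O(nb/m) = O(n/\ell)$.

Apply Lemma~\ref{march} to~(\ref{compressed}), with a new parameter $\tau'$ and
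with $u$ a sufficiently large constant multiple of $\lceil n^\sigma \rceil$.
We obtain $Q$ of order $w = O(n^\sigma)$ and $\Phi$, both of degree
\begin{equation}
O\Bigl( \ell \, \Bigl( 1 + \frac{n}{\ell \, n^\sigma} \Bigr) \Bigr)
= O(n^{1/d}).
\end{equation}
Choose a positive integer $K = O(n^{1/d})$ such that $Q$ and $\Phi \, \Phi'$
have degree at most $K$.

{\it The cost of running the recurrence.}
By the third item of Lemma~\ref{march}, a multiplication of a vector of degree
$O(n^{1/d})$ by $Q$ or $\Phi$ requires one multiplication by each $Q_\beta$, on
vectors of degree $O(n^{1/d}) = O(\ell \, b^k)$. It also requires additions and
scalings of cost $O((n/\ell) \, \ell \, b^k) = O(n b^k)$. By Lemma~\ref{batch}
and $\omega(k) \ge k+1$, the total is at most
\begin{equation}
\label{M}
M = \frac{n}{m} \, \ell \, b^{\omega(k)} \, n^{o(1)}
= n^{1+o(1)} \, b^{\omega(k)-1} = n^{1+\mu+o(1)},
\qquad
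\mu = \frac{\sigma \, (\omega(k) - 1)}{1 + (d-1) \, k}.
\end{equation}
We may assume that $M \ge wK$, since $wK = O(n)$. The cost~(\ref{firstcost}) is
$O(M)$, since $\ell \le b$ and $\omega(k) \ge 2$.

{\it Conclusion.}
By Theorem~\ref{delay}, every analysis map of $Q$ on vectors of degree less
than $2K$ has border cost
\begin{equation}
\label{total}
\tO\bigl( M + w \sqrt{KM} \bigr)
\le n^{1+\mu+o(1)} + n^{1+(\sigma+\mu)/2+o(1)}.
\end{equation}
Since $\omega(k) \le k+2$ and $d \ge 2$, we have $\mu \le \sigma$, so the
second term dominates. By Lemma~\ref{elimination}, the same bound holds for the
analysis maps of the perturbation of $P'$. None of the bounds depends on
$\tau$, on $\tau'$, or on the values of the coefficients. Applying
Lemma~\ref{continuity} as $\tau' \to 0$ with $\tau$ fixed, and then as
$\tau \to 0$, we obtain the bound for $P$. Finally, $1 + (\sigma+\mu)/2$ equals
the right side of~(\ref{alpha}).
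\end{proof}

The following corollary inserts the known bounds for matrix multiplication.

\begin{corollary}
\label{exponents}
Suppose that $d \ge 2$, and let $\theta$ be the positive solution of
$\theta^2 + (d-1) \, \theta = 1$.

Then, the conclusion of Theorem~\ref{main} holds for every
\begin{equation}
\label{best}
\alpha > \frac{3}{2} - \frac{\theta^2}{2d}.
\end{equation}
In particular, it holds for $\alpha = 3/2 - 1/(2d^3)$. The right side
of~(\ref{best}) is $(9+\sqrt 5)/8 < 1.405$ for $d = 2$, and
$1 + \sqrt 2/3 < 1.472$ for $d = 3$.
\end{corollary}

\begin{proof}
We have $1/d < \theta < 1$. Take $k = 1/(2\theta)$, so that
$\omega(k) - k - 1 \le \theta/2$ by~(\ref{rectangular}). Since
$(d-1) \, \theta = 1 - \theta^2$, the numerator in~(\ref{alpha}) is at least
$(1+\theta^2)/2$, while $1 + (d-1) \, k = (1+\theta^2)/(2\theta^2)$. This
gives~(\ref{best}). For $d = 2$ and $d = 3$, the values of $\theta^2$ are
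$(3-\sqrt 5)/2$ and $3 - 2\sqrt 2$.
\end{proof}

\begin{remark}
An exponent below $3/2$ does not require the recent bound~(\ref{rectangular}).
By the limit in Theorem~\ref{matmul}, the numerator in~(\ref{alpha}) is
positive for all sufficiently large $k$, whatever the value of $d$. For $d = 2$
and $k = 1$, the right side of~(\ref{alpha}) is $(9+\omega)/8$. This is less
than $1.422$ when $\omega < 2.372$, and less than $1.476$ with Strassen's
original algorithm.
\end{remark}

\subsection{Symmetric-definite problems}
\label{sub_selfadjoint}

The following corollary removes the hypothesis of simple eigenvalues for graph
Laplacians and for finite-element discretizations of self-adjoint operators. It
also provides the inverse transform.

\begin{corollary}
\label{selfadjoint}
Suppose that $\alpha$ satisfies~(\ref{alpha}) or~(\ref{best}), and that $A$ and
$B$ are real symmetric matrices supported on a $(c,d)$-separable graph with $n$
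vertices, with $B$ positive definite.

Then, there is a real matrix $U$ such that $U^\T B \, U = I$, the matrix
$\Lambda = U^\T A \, U$ is diagonal, and both $U$ and $U^{-1}$ have border cost
$O(n^\alpha)$. Moreover, $\varphi(B^{-1} A)$ has border cost $O(n^\alpha)$ for
every function $\varphi$ on the spectrum. The implied constants do not depend
on $A$, $B$, or $\varphi$.
\end{corollary}

\begin{proof}
Let $\Delta = \diag(1, 2, \dots, n)$, $A_\tau = A + \tau \Delta$, and
$B_\tau = B + \tau I$. The discriminant of $\det(z B_\tau - A_\tau)$ is a
polynomial in $\tau$. It is not identically zero, because the eigenvalues tend
to $1$,~$2$, \dots,~$n$ as $\tau \to \infty$. So the eigenvalues are simple for
all sufficiently small $\tau > 0$. By Theorem~\ref{main}, a real matrix
$U_\tau$ of eigenvectors with $U_\tau^\T B_\tau U_\tau = I$ has border cost
$O(n^\alpha)$. These matrices are bounded, since $B$ is positive definite, so
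they converge along some sequence $\tau \to 0$. The limit $U$ satisfies
$U^\T B \, U = I$, makes $U^\T A \, U$ diagonal, and has border cost
$O(n^\alpha)$. As $B$ has $O(n)$ nonzero entries, the remaining assertions
follow from $U^{-1} = U^\T B$ and
$\varphi(B^{-1} A) = U \, \varphi(\Lambda) \, U^{-1}$.
\end{proof}

\begin{remark}
Real arithmetic suffices for a real matrix, at a constant factor in cost: carry
real and imaginary parts separately and discard the imaginary part of the
output. The functions $\varphi(\lambda) = e^{-t\lambda}$ and
$\varphi(\lambda) = \cos(t \sqrt\lambda)$ give the propagators of the
semidiscrete heat and wave equations in an arbitrary medium, with a number of
operations that is independent of the time $t$.
\end{remark}

\begin{remark}
The divisions by $\tau$ in~(\ref{explicit}) and in the definition of $H$
produce very large intermediate values, which cancel at the end. The working
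precision may therefore have to far exceed the precision of the output, and our
proofs give no improvement in bit complexity. They also do not show that the
exponents in Corollary~\ref{exponents} are optimal.
\end{remark}

\end{document}
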